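# A Superpolynomial Lower Bound on the Length of Means of Commuting Hybrid Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$th Cesàro mean of $N$ commuting normally $m$-generalized hybrid mappings has $(n+1)^N$ terms. We ask how many terms a fixed convex combination of the points $S_1^{\mu_1}\cdots S_N^{\mu_N}x$ needs if its relative residual is to be at most $\varepsilon$ for every commuting family with a common fixed point. For $m\ge2$ and $\varepsilon\le1/225$, it needs at least $(1+N/\ell)^{\ell/28}$ terms, where $\ell=\log(1/\varepsilon)$. Hence no number of terms polynomial in $N$ and $1/\varepsilon$ is enough. The examples are real-analytic mappings of Euclidean space with $S_i^3=I$. For the equal coefficients $\alpha_k=-\beta_k=1$, fixed $m\ge2$ and small $\varepsilon$, the bound is optimal up to the constant in the exponent. For nonexpansive mappings, in contrast, $O(N\varepsilon^{-4}\log(N/\varepsilon))$ terms suffice.

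2020 *Mathematics Subject Classification.* 47H25, 47H09, 47J25.

*Key words and phrases.* Cesàro mean; commuting mappings; normally $m$-generalized hybrid mapping; lower bound; small-bias set.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(S)$ is the set of fixed points of $S:C\to C$. We write $[N]=\{1,\dots,N\}$, $\mathbf 1=(1,\dots,1)$ and $S^\mu=S_1^{\mu_1}\cdots S_N^{\mu_N}$ for $\mu\in\mathbb N_0^N$.

**Definition 1.1** ([15]). A mapping $S:C\to C$ is *normally $m$-generalized hybrid* if, for some real coefficients with $\sum\alpha_k>0$ and $\sum(\alpha_k+\beta_k)\ge0$,
$$\sum_{k=0}^m\alpha_k\|S^kx-Sy\|^2+\sum_{k=0}^m\beta_k\|S^kx-y\|^2\le0\qquad\forall x,y\in C.\tag{1.1}$$

**Remark 1.1.** Let $\mathcal U_m$ be the class defined by the equal coefficients $\alpha_k=-\beta_k=1$, a choice that appears in [9, Remark 1.1].

1. Members of $\mathcal U_m$ are $m$-generalized hybrid in the sense of [16].
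2. After adding zero coefficients, members of $\mathcal U_2$ are normally $m$-generalized hybrid for every $m\ge2$.
3. Nonexpansive mappings satisfy (1.1) with $m=1$, $\alpha_1=-\beta_0=1$ and $\alpha_0=\beta_1=0$.

Baillon [3] proved that the Cesàro means of a nonexpansive mapping with a fixed point converge weakly. Kocourek et al. [13] did the same for generalized hybrid mappings, and Hojo et al. [12] treated two commuting mappings. For $N$ commuting mappings, Haruna et al. [7, 8] studied
$$M^{(n)}x=\frac1{(n+1)^N}\sum_{\mu\in\{0,\dots,n\}^N}S^\mu x.\tag{1.2}$$

Haruna, Lawan, Ugwunnadi and Aphane [9] use two such means in each step of a shrinking projection algorithm. In their Theorem 3.2, the limit is identified by summing (1.1) over the box. In quantitative form (Lemma 2.2), that argument gives
$$\max_i\|S_iM^{(n)}x-M^{(n)}x\|=O(n^{-1/2})\,\|x-p\|\tag{1.3}$$
for each common fixed point $p$. The constant depends only on $m$ and the coefficients. Thus the accuracy is independent of $N$, while the number of terms is exponential in $N$. We ask how far this number can be reduced by choosing other exponents and weights.

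**Definition 1.2.** A *mean* is an expression $M_ax=\sum_\mu a_\mu S^\mu x$, where $a$ is a finitely supported probability vector on $\mathbb N_0^N$. Its *length* is the size of the support of $a$. It is *$\varepsilon$-accurate* for a class $\mathcal F$ if
$$\max_i\|S_iM_ax-M_ax\|\le\varepsilon\|x-p\|$$
for all $H$ and $C$, all commuting $S_1,\dots,S_N:C\to C$ in $\mathcal F$, all $x\in C$ and all $p\in\bigcap_iF(S_i)$. The least length of such a mean is denoted by $K(\mathcal F,N,\varepsilon)$.

For linear isometries of a fixed finite order, this is the problem of small-bias sets (Naor and Naor [17]), and $O(N/\varepsilon^2)$ terms suffice by the theorem of Alon and Roichman [2]. For hybrid mappings, we know of no earlier lower bound beyond those given by linear examples, and no earlier upper bound subexponential in $N$.

Put $\ell=\log(1/\varepsilon)$. The contributions of this paper are as follows.

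1. For $m\ge2$ and $\varepsilon\le(5m+5)^{-2}$,
$$(1+N/\ell)^{\ell/28}\le K(\mathcal U_m,N,\varepsilon)\le(1+N/\ell)^{c_0\ell\log(m+1)},\tag{1.4}$$
where $c_0$ is absolute (Theorems 3.3 and 3.4). For fixed $m$ and $\ell\le\sqrt N$, the optimal length is therefore $N^{\Theta(\log(1/\varepsilon))}$.
2. The lower bound passes to normally $m$-generalized hybrid mappings for every $m\ge2$. For large $n$ with $\log(n+1)\le4\sqrt N$, a mean with the guarantee (1.3) needs $(n+1)^{\Omega(\log N)}$ terms (Theorem 4.1).
3. For nonexpansive mappings and $\varepsilon\le1/2$, the optimal length lies between $N+1$ and $O(N\varepsilon^{-4}\log(N/\varepsilon))$ (Theorem 4.3). Passing from Baillon's class to the hybrid classes thus has a superpolynomial cost, although both satisfy (1.3).

These results concern means of one orbit with weights fixed in advance. They do not bound the cost of algorithms that use randomness or apply the mappings again to averages. The upper bounds count terms, and the exponents in those terms may be large.

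Several tools come from other subjects. The upper bound uses the isolation idea of Valiant and Vazirani [19], in the form developed for the OR function in [4, 18]. The expression $\ell\log(N/\ell)$ occurs in that setting in Bhandari et al. [5], and Alon et al. [1] proved a related lower bound for set systems. Our lower bound also uses random sets at many densities, but it must handle arbitrary weights and produce commuting hybrid mappings. The density is chosen by telescoping growth ratios, as in [6].

## 2. Preliminaries

This section collects the properties of hybrid mappings and the combinatorial fact needed later. For a convex combination $\bar y=\sum\lambda_ky_k$ and any $z\in H$,
$$\sum_k\lambda_k\|y_k-z\|^2-\|\bar y-z\|^2=\sum_k\lambda_k\|y_k-\bar y\|^2=\frac12\sum_{k,l}\lambda_k\lambda_l\|y_k-y_l\|^2.\tag{2.1}$$
Taking $x=p\in F(S)$ in (1.1) gives $\|Sy-p\|\le\|y-p\|$, so $S$ is quasi-nonexpansive. All our classes are invariant under translation and scaling, so we may normalize $p=0$ and $\|x\|\le1$. Put
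$$q=m+1,\qquad \overline Sx=\frac1q\sum_{k=0}^mS^kx.$$

**Lemma 2.1.** *A mapping $S:C\to C$ belongs to $\mathcal U_m$ if and only if*
$$\|\overline Sx-Sy\|\le\|\overline Sx-y\|\qquad\forall x,y\in C.\tag{2.2}$$
*In that case $\overline Sx\in F(S)$, and $F(S)$ is convex. For commuting members of $\mathcal U_m$, the point $M^{(m)}x$ is a common fixed point.*

*Proof.* The equivalence follows from (2.1), and $y=\overline Sx$ gives $\overline Sx\in F(S)$. The set $F(S)$ is the intersection of $C$ with the convex sets $\{f:\|f-Sy\|\le\|f-y\|\}$, $y\in C$. Finally, for each $i$, the point $M^{(m)}x$ is a convex combination of values of $\overline{S_i}$. □

The next lemma is the summation argument of [7, 9], with the boundary terms retained.

**Lemma 2.2.** *Let $S_1,\dots,S_N$ commute, fix $0$, and each satisfy (1.1) with $\sum\alpha_k=1$ and $\sum(|\alpha_k|+|\beta_k|)\le\sigma$. If $z$ is a convex combination of points $M^{(n)}x'$ with $\|x'\|\le1$, then*
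$$\|S_iz-z\|^2\le\frac{4m\sigma}{n+1}.\tag{2.3}$$

*Proof.* All points involved lie in the unit ball. Let $\psi_k(y)$ be the average of $\|S_i^kS^\mu x'-y\|^2$ with the weights that define $z$. For $\|y\|\le1$, telescoping gives $|\psi_k(y)-\psi_0(y)|\le4k/(n+1)$. Average (1.1) with $y=z$, and use $\sum\beta_k\ge-1$. This gives $\psi_0(S_iz)-\psi_0(z)\le4m\sigma/(n+1)$. By (2.1), the left side is $\|S_iz-z\|^2$. □

Orbits in $\mathcal U_m$ need not be periodic, but they become nearly periodic at a uniform rate. The proof ends with a hole-filling iteration in the manner of Widman [21].

**Lemma 2.3.** *There is $\rho=\rho(m)\in(0,1)$ such that, for $S\in\mathcal U_m$, $x\in C$, $p\in F(S)$ and integers $h\ge0$, $k\ge3^hq$,*
$$\|S^{k+q}x-S^kx\|\le q\rho^{h/2}\|x-p\|.$$

*Proof.* Let $p=0$ and $\|x\|\le1$. For $i,j\ge-k$ put
$$w_i=S^{k+i}x,\qquad b_i=\overline Sw_i,\qquad v_i=\frac1q\sum_{r=0}^m\|w_{i+r}-b_i\|^2\in[0,1],\qquad g_j(i)=\|w_i-b_j\|^2.$$
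Since $b_j\in F(S)$, both $g_j(i)$ and
$$\bar g_j(i):=\frac1q\sum_{r=0}^mg_j(i+r)=v_i+\|b_i-b_j\|^2$$
are nonincreasing in $i$. In particular,
$$\|b_i-b_{i'}\|^2\le v_i-v_{i'}\qquad(i\le i').\tag{2.4}$$

Let $\Delta(t)=v_{-t}-v_t$. Fix a positive multiple $t$ of $q$ with $3t\le k$, and put
$$\delta=\Delta(3t)-\Delta(t),\qquad\omega=\sqrt{\delta\,\Delta(3t)}.$$
For $|j|\le3t$, monotonicity and (2.4) give
$$g_j(2t)-g_j(3t)\le\bar g_j(t)-\bar g_j(3t)\le\delta+\|b_t-b_{3t}\|\big(\|b_t-b_j\|+\|b_{3t}-b_j\|\big)\le3\omega.$$
Likewise $g_j(-2t)-g_j(-t)\le\bar g_j(-3t)-\bar g_j(-t)\le3\omega$.

Put $e(i)=\sum_{|j|\le3t}\big(g_j(i)-g_j(i+q)\big)$. The sum of $e(i)$ over the $t/q$ multiples of $q$ in $[2t,3t)$ is at most $21t\omega$, and the same holds for $[-2t,-t)$. So there are multiples $i_+\in[2t,3t)$ and $i_-\in[-2t,-t)$ of $q$ with $e(i_\pm)\le21q\omega$.

Fix $r,r'\in\{0,\dots,m\}$ and let $o_\pm=w_{i_\pm+r}-w_{i_\pm+r'}$. Since $w_{j+q}-w_j=q(b_{j+1}-b_j)$,
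$$o_+-o_-=q\sum_{i_-\le j<i_+}\eta_j(b_{j+1}-b_j),\qquad\eta_j\in\{0,\pm1\}.$$
The identity
$$2\langle b_{j+1}-b_j,w_s-w_{s'}\rangle=[g_j(s)-g_j(s')]-[g_{j+1}(s)-g_{j+1}(s')]$$
shows that $\sum_{i_-\le j<i_+}|\langle b_{j+1}-b_j,o_\pm\rangle|\le e(i_\pm)$. Hence
$$\|o_-\|^2-\|o_+\|^2=-\langle o_+-o_-,o_++o_-\rangle\le42q^2\omega.$$
Averaging over $r,r'$ and using (2.1), we obtain $\Delta(t)\le v_{i_-}-v_{i_+}\le21q^2\omega$.

Thus $\Delta(t)\le\rho\,\Delta(3t)$, where $\rho\in(0,1)$ solves $\rho^2=441q^4(1-\rho)$. Iteration gives $\Delta(q)\le\rho^h$. By (2.4), $\|w_q-w_0\|=q\|b_1-b_0\|\le q\rho^{h/2}$. □

A set $U$ *isolates* a set $J$ if $|U\cap J|=1$. The following lemma combines the random construction of [4, 5, 18] with selective families of the kind used by Komlós and Greenberg [14].

**Lemma 2.4.** *Let $\varepsilon\le1/16$ and $\ell\le N$. There are $L=N\lceil\varepsilon^{-3}\rceil$ lists, each of $O(\ell\log(1+N/\ell))$ subsets of $[N]$, with the following property. For every nonempty $J\subset[N]$, all but at most $\varepsilon^3L$ of the lists contain a set that isolates $J$.*

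*Proof.* Each nonempty $J$ satisfies $k/2\le|J|<k$ for a power of two $k\in[2,2N]$. A random set that contains each point independently with probability $1/k$ isolates such a $J$ with probability
$$\frac{|J|}k\Big(1-\frac1k\Big)^{|J|-1}\ge\frac1{2e}>\frac16.$$

If $k\le\ell$, there are at most $(eN/k)^k$ such sets $J$. By a union bound, some $\lceil6k\log(eN/k)\rceil$ sets suffice to isolate them all. Put these sets in every list. Their total number, over all $k\le\ell$, is $O(\ell\log(eN/\ell))$.

There are at most $2+\log_2(N/\ell)$ values $k>\ell$. For each of them, add $\lceil24\ell\rceil$ fresh random sets to each list. A list then fails for a given $J$ with probability at most $\varepsilon^4$. The probability that $N$ or more lists fail for $J$ is at most $\binom LN\varepsilon^{4N}\le(2e\varepsilon)^N<2^{-N}$. A union bound over $J$ finishes the proof. □

## 3. Main Results

We first construct commuting mappings that defeat every short mean. We then construct a mean of matching length.

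**Assumption 3.1.**

- (A1) $m\ge2$, $q=m+1$ and $N\ge1$.
- (A2) $0<\varepsilon\le(5q)^{-2}$ and $\ell=\log(1/\varepsilon)$.

Let $V=\{v\in\mathbb R^{\mathbb Z_q}:\sum v_k=0\}$, and let $R$ be the cyclic shift on $V$. Then
$$\sum_{k=0}^mR^k=0,\qquad\|Rv-v\|\ge2\sin(\pi/q)\|v\|\ge\frac4q\|v\|.\tag{3.1}$$
Let $u_k$ be the normalized projection onto $V$ of the $k$th coordinate vector. Then $Ru_k=u_{k+1}$, and $\langle u_k,u_l\rangle=-1/m$ for $k\ne l$.

For $J\subset[N]$ and $\mu\in\mathbb Z_q^N$, put $V_J=\bigotimes_{j\in J}V$ and $u_J(\mu)=\bigotimes_{j\in J}u_{\mu_j}$, with $V_\emptyset=\mathbb R$ and $u_\emptyset=1$. Then
$$\kappa_J(\mu,\nu):=\langle u_J(\mu),u_J(\nu)\rangle=(-1/m)^{\#\{j\in J:\ \mu_j\ne\nu_j\}}.\tag{3.2}$$

**Construction 3.1 (The mappings).** Let $A,B\subset[N]$ be disjoint with $A\neq\emptyset$, and let $Y:V_A\to V_B$ be linear with $\|Y\|\le1$.

**Step 1.** Put $W=V_A\otimes V_B\otimes\mathbb R^2$ and $\xi=u_A(0)\otimes u_B(0)\otimes e_1$. Let $L_j$ act on the factor of $W$ indexed by $j$, as $R$ if $j\in A$ and as $R^{-1}$ if $j\in B$. For other $j$, let $L_j=I$. For $g$ in $\mathbb Z_q^A$ or $\mathbb Z_q^B$, write $L^g=\prod_jL_j^{g_j}$.

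**Step 2.** The map
$$v\otimes u_B(0)\otimes e_1\mapsto u_A(0)\otimes Yv\otimes e_1+(I-Y^*Y)^{1/2}v\otimes u_B(0)\otimes e_2$$
is an isometry on a proper subspace of $W$. Extend it to an orthogonal operator $O$ of determinant $1$, and write $O=e^Z$ with $Z$ skew-symmetric.

**Step 3.** Put $H=\mathbb R^{\mathbb Z_q^B}\oplus W$, and let $(\delta_g)$ be the coordinate basis of the first summand. For $j\in B$, let $P_j$ permute this basis by adding $1$ to $g_j$. For other $j$, let $P_j=I$. Define
$$Z(\zeta)=\sqrt2\sum_{g\in\mathbb Z_q^B}\zeta_gL^gZL^{-g},\qquad\Theta(\zeta,y)=\big(\zeta,e^{Z(\zeta)}y\big).$$

**Step 4.** Put
$$S_j=\Theta\circ(P_j\oplus L_j)\circ\Theta^{-1},\qquad x=\Theta\big(\delta_0/\sqrt2,\ \xi/\sqrt2\big).$$

**Lemma 3.2.** *The mappings $S_j$ are commuting, norm-preserving, real-analytic diffeomorphisms of $H$. They belong to $\mathcal U_m$ and satisfy $S_j^q=I$. Moreover $\|x\|=1$, and for every mean and every $j\in A$,*
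$$\|S_jM_ax-M_ax\|\ge\frac2q\sum_\mu a_\mu\langle Yu_A(\mu),u_B(\mu)\rangle,\tag{3.3}$$
*where $\mu$ is read modulo $q$.*

*Proof.* The operator $Z(\zeta)$ is skew-symmetric and linear in $\zeta$. Hence $\Theta$ is a norm-preserving real-analytic diffeomorphism. The operators $P_j\oplus L_j$ are orthogonal, commute, and have $q$th power $I$. It remains to prove (2.2) and (3.3).

If $j\notin A$, then $Z(P_j\zeta)=L_jZ(\zeta)L_j^{-1}$, so $\Theta$ commutes with $P_j\oplus L_j$. Thus $S_j=P_j\oplus L_j$ is an isometry that fixes all values of $\overline{S_j}$, and (2.2) holds.

If $j\in A$, then
$$S_j(\zeta,y)=\big(\zeta,\ e^{Z(\zeta)}L_je^{-Z(\zeta)}y\big).$$
By (3.1), $\overline{S_j}(\zeta,y)=(\zeta,0)$. The mapping $S_j$ preserves the first component and the norm of the second. It therefore preserves the distance to every point $(\zeta,0)$, and (2.2) holds again. Also by (3.1), $S_j$ moves $(\zeta,y)$ by at least $4\|y\|/q$.

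Finally, $Z(\delta_g/\sqrt2)=L^gZL^{-g}$, and so
$$S^\mu x=\tfrac1{\sqrt2}\big(\delta_{\mu_B},\ L^{\mu_B}OL^{\mu_A}\xi\big).$$
By Steps 1 and 2,
$$\langle L^{\mu_B}OL^{\mu_A}\xi,\xi\rangle=\langle OL^{\mu_A}\xi,L^{-\mu_B}\xi\rangle=\langle Yu_A(\mu),u_B(\mu)\rangle.\tag{3.4}$$
Hence the norm of the second component of $M_ax$ is at least $1/\sqrt2$ times the sum in (3.3). This proves (3.3). □

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $M_a$ have length less than $(1+N/\ell)^{\ell/28}$. Then there are a Euclidean space $H$, a unit vector $x$, and commuting norm-preserving real-analytic diffeomorphisms $S_1,\dots,S_N\in\mathcal U_m$ of $H$ with $S_i^q=I$, such that*
$$\max_i\|S_iM_ax-M_ax\|>\varepsilon.$$
*In particular, $K(\mathcal U_m,N,\varepsilon)\ge(1+N/\ell)^{\ell/28}$.*

*Proof.* Suppose that a mean of length $K$ has residual at most $\varepsilon$ for all such families and unit vectors. We show that $K\ge(1+N/\ell)^{\ell/28}$. Reduce $a$ modulo $q$, which does not enlarge its support. Below, $\mu$ and $\nu$ range over that support, and $d(\mu,\nu)$ is the Hamming distance.

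*Case 1: $N<8\ell$.* For $\theta\in\mathbb Z_q^N\setminus\{0\}$, let $S_j$ be the plane rotation through $2\pi\theta_j/q$. The hypothesis gives $|\hat a(\theta)|\le q\varepsilon/4$, where $\hat a(\theta)=\sum a_\mu e^{2\pi i\theta\cdot\mu/q}$. By Parseval's identity, (A2) and $\varepsilon<e^{-N/8}$,
$$\frac1K\le\sum_\mu a_\mu^2\le q^{-N}+\frac{q^2\varepsilon^2}{16}\le3^{-N}+\frac{\varepsilon}{400}\le e^{-N/8}.$$
Since $(1+N/\ell)^\ell\le e^N$, the claim follows.

*Case 2: $N\ge8\ell$.* Put $h=\lfloor\log_{32}(4N/\ell)\rfloor\ge1$. We look for $A$, $B$ and $Y$ that make the right side of (3.3) large.

*Choice of a scale.* For $s>0$ let
$$\Phi_\nu(s)=\sum_\mu a_\mu e^{-s\,d(\mu,\nu)}\in[a_\nu,1].$$
With $s_i=\frac12\,32^{-i}$, telescoping gives
$$\sum_{i=1}^h\sum_\nu a_\nu\log\frac{\Phi_\nu(32s_i)}{\Phi_\nu(s_i)}\ge\sum_\nu a_\nu\log a_\nu\ge-\log K.$$
By Jensen's inequality, some $s\in\{s_1,\dots,s_h\}$ therefore satisfies
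$$\gamma:=\sum_\nu c_\nu\Phi_\nu(32s)\ge K^{-1/h},\qquad\text{where }c_\nu=\frac{a_\nu}{\Phi_\nu(s)}.\tag{3.5}$$
The triangle inequality gives $\Phi_\nu(s)\ge e^{-s\,d(\mu,\nu)}\Phi_\mu(s)$. Hence, for every $\mu$,
$$\sum_\nu c_\nu e^{-2s\,d(\mu,\nu)}\le1.\tag{3.6}$$

*Choice of $A$ and $B$.* Let $\lambda=8s\le1/8$. Independently, put each $j\in[N]$ in $A$ with probability $\lambda$, in $B$ with probability $\lambda$, and otherwise in neither. Write $d=d(\mu,\nu)$. Using (3.2), $m\ge2$, and $1-3\lambda\ge e^{-4\lambda}$ on $[0,1/8]$, we get
$$\mathbb E[\kappa_A(\mu,\nu)\kappa_B(\mu,\nu)]=\big(1-2\lambda(1+1/m)\big)^d\ge e^{-32sd},\tag{3.7}$$
$$\mathbb E[\kappa_A(\mu,\nu)^2]=\mathbb E[\kappa_B(\mu,\nu)^2]=\big(1-\lambda(1-m^{-2})\big)^d\le e^{-4sd}.\tag{3.8}$$
Also $\lambda N\ge4N/32^h\ge\ell$, so $\mathbb P(A=\emptyset)\le\varepsilon$.

*Choice of $Y$.* Put $\Lambda=2\sqrt2/\gamma$. Call $\nu$ *good* if
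$$\sum_\mu c_\mu|\kappa_J(\mu,\nu)|\le\Lambda\qquad\text{for }J=A\text{ and }J=B.$$
By Minkowski's inequality, (3.6) and (3.8), each of these two sums has second moment at most $1$. So $\nu$ fails to be good with probability at most $2/\Lambda^2$. Define
$$Yv=\frac1\Lambda\sum_{\nu\text{ good}}c_\nu\langle u_A(\nu),v\rangle\,u_B(\nu).$$
We have $Y=\Lambda^{-1}T_BT_A^*$, where $T_J$ has the columns $\sqrt{c_\nu}\,u_J(\nu)$ for good $\nu$. The matrix $T_J^*T_J$ is similar to $(\kappa_J(\nu,\mu)c_\mu)_{\nu,\mu\text{ good}}$, whose absolute row sums are at most $\Lambda$. Thus $\|T_J\|^2\le\Lambda$, and $\|Y\|\le1$.

*The expected correlation.* Put $\Psi_\nu=\sum_\mu a_\mu\kappa_A(\mu,\nu)\kappa_B(\mu,\nu)$. Then
$$X:=\sum_\mu a_\mu\langle Yu_A(\mu),u_B(\mu)\rangle=\frac1\Lambda\sum_{\nu\text{ good}}c_\nu\Psi_\nu.$$
By (3.7), $\mathbb E\Psi_\nu\ge\Phi_\nu(32s)$. By (3.8) and $|\kappa_B|\le1$, we have $(\mathbb E\Psi_\nu^2)^{1/2}\le\Phi_\nu(2s)\le\Phi_\nu(s)$. The Cauchy–Schwarz inequality now gives
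$$\mathbb E\big[\Psi_\nu1_{\{\nu\text{ good}\}}\big]\ge\Phi_\nu(32s)-\frac{\sqrt2}\Lambda\Phi_\nu(s).$$
Since $\sum c_\nu\Phi_\nu(s)=1$, it follows from (3.5) that
$$\mathbb EX\ge\frac1\Lambda\Big(\gamma-\frac{\sqrt2}\Lambda\Big)=\frac{\gamma^2}{4\sqrt2}\ge\frac16K^{-2/h}.$$

On the other hand, $X\le1$ always. When $A\ne\emptyset$, Lemma 3.2 and the hypothesis give $X\le q\varepsilon/2$. Hence $\mathbb EX\le q\varepsilon/2+\varepsilon$, and
$$K^{-2/h}\le(3q+6)\varepsilon\le5q\varepsilon\le\sqrt\varepsilon.$$
Thus $\log K\ge h\ell/4$. Finally, $h\ge\frac12\log_{32}(4N/\ell)\ge\frac17\log(1+N/\ell)$. □

We turn to the upper bound. From here on, $\mathbb Z_q^N$ is identified with $\{0,\dots,m\}^N$.

**Construction 3.2 (A short mean).** Let $\ell\le N$.

**Step 1.** Take the $L$ lists of Lemma 2.4. Let $\Gamma_i\subset\mathbb Z_q^N$ be the subgroup generated by the indicator vectors $1_U$ of the sets in the $i$th list.

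**Step 2.** Put $\tau=16^{-N}\varepsilon^3$. With $\rho$ from Lemma 2.3, choose $h$ such that $q\rho^{h/2}\le\tau$, and put $t=3^hq$.

**Step 3.** Define
$$Mx=\frac1L\sum_{i=1}^L\frac1{|\Gamma_i|}\sum_{\mu\in\Gamma_i}S^{\mu+t\mathbf 1}x.$$

If $\ell>N$, put $M=M^{(m)}$ instead.

**Theorem 3.4.** *Let Assumption 3.1 hold. The mean $M$ has length at most $(1+N/\ell)^{c_0\ell\log q}$, where $c_0$ is absolute. For commuting $S_1,\dots,S_N\in\mathcal U_m$, all $x\in C$ and all common fixed points $p$,*
$$\operatorname{dist}\Big(Mx,\bigcap_iF(S_i)\Big)\le\frac\varepsilon2\|x-p\|.\tag{3.9}$$
*In particular, $M$ is $\varepsilon$-accurate for $\mathcal U_m$.*

*Proof.* The last assertion follows from (3.9) by quasi-nonexpansiveness. If $\ell>N$, the rest follows from Lemma 2.1 and the inequality $N\log2\le\ell\log(1+N/\ell)$.

Let $\ell\le N$. A subgroup with $D$ generators has at most $q^D$ elements. Also $\log L\le\log(2N)+3\ell=O(\ell\log(1+N/\ell))$. This gives the bound on the length.

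To prove (3.9), let $p=0$ and $\|x\|\le1$. Put $w(\mu)=S^{\mu+t\mathbf 1}x$ for $\mu\in\mathbb Z_q^N$, and let $E_j$ denote averaging over the $j$th coordinate. By Lemma 2.1, every value $f$ of $E_jw$ lies in $F(S_j)$, and $\|f\|\le1$.

The values of $w$ on a line in direction $j$ are $y_0,\dots,y_m$, where $y_r=S_j^{t+r}y$ and $\|y\|\le1$. Lemma 2.3 gives $\|y_q-y_0\|\le\tau$. So, for $0\le r\le q$, both $\|y_r-f\|^2$ and $\|y_r\|^2$ are nonincreasing, and each falls by at most $4\tau$ in total. Subtracting them gives $|\langle f,y_r-y_{r'}\rangle|\le2\tau$. Therefore
$$|\langle E_jw(\nu),(I-E_j)w(\mu)\rangle|\le2\tau\qquad\forall\mu,\nu,j.\tag{3.10}$$

Consider the Hoeffding decomposition [10]:
$$w=\sum_{J\subset[N]}w_J,\qquad w_J=\prod_{j\in J}(I-E_j)\prod_{j\notin J}E_j\,w.$$
Suppose that $j\in J\setminus J'$. Then $w_J(\mu)$ is a linear combination of values of $(I-E_j)w$, and $w_{J'}(\nu)$ is a linear combination of values of $E_jw$. In each combination, the absolute values of the coefficients sum to at most $2^{N-1}$. By (3.10) and symmetry,
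$$|\langle w_J(\mu),w_{J'}(\nu)\rangle|\le4^N\tau\qquad(J\ne J').\tag{3.11}$$
There are at most $4^N$ pairs $(J,J')$, so
$$\sum_J\|w_J(\mu)\|^2\le1+\varepsilon^3\qquad\text{for every }\mu.\tag{3.12}$$

Let $a$ be the average of the uniform distributions on the $\Gamma_i$, and put $z_J=\sum a_\mu w_J(\mu)$. Then $Mx=\sum_Jz_J$. The point $z_\emptyset=M^{(m)}S^{t\mathbf 1}x$ is a common fixed point.

Let $J\ne\emptyset$, and suppose that the $i$th list contains $U$ with $U\cap J=\{j\}$. Since $w_J$ depends only on the coordinates in $J$,
$$\frac1q\sum_{r\in\mathbb Z_q}w_J(\mu+r1_U)=E_jw_J(\mu)=0.$$
So $w_J$ has average zero on $\Gamma_i$. This applies to all but a fraction $\varepsilon^3$ of the indices $i$. By the Cauchy–Schwarz inequality,
$$\|z_J\|^2\le\varepsilon^3\sum_\mu a_\mu\|w_J(\mu)\|^2.$$
Together with (3.11) and (3.12), this yields
$$\|Mx-z_\emptyset\|^2\le\sum_{J\ne\emptyset}\|z_J\|^2+\varepsilon^3\le\varepsilon^3(1+\varepsilon^3)+\varepsilon^3\le\frac{\varepsilon^2}4.\qquad\square$$

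## 4. Applications

We now apply these theorems to the class used in [9] and to periodic mappings. We then compare them with the nonexpansive case.

**Theorem 4.1.** *Let $m\ge2$ and $\sigma\ge2$. Let $\mathcal H$ be the class of normally $m$-generalized hybrid mappings with $\sum\alpha_k=1$ and $\sum(|\alpha_k|+|\beta_k|)\le\sigma$.*

1. *If $\varepsilon\le1/225$, then $K(\mathcal H,N,\varepsilon)\ge(1+N/\ell)^{\ell/28}$. Consequently $K(\mathcal H,N,\varepsilon)$ has no bound polynomial in $N$ and $1/\varepsilon$.*
2. *Let $\max\{(4m\sigma)^2,225^4\}\le n+1\le e^{4\sqrt N}$. Suppose that a mean has, on $\mathcal H$, the accuracy $\sqrt{4m\sigma/(n+1)}$ that Lemma 2.2 guarantees for $M^{(n)}$. Then its length is at least $(n+1)^{(\log N)/224}$.*

*Proof.* We have $\mathcal U_2\subset\mathcal H$, so Theorem 3.3 with $q=3$ gives the first bound. At $\varepsilon=1/N$ it is $\exp(\Omega(\log^2N))$.

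For the second assertion take $\varepsilon=(n+1)^{-1/4}$, which is at least the stated accuracy. Then $\ell\le\sqrt N$, so the length is at least $N^{\ell/56}=(n+1)^{(\log N)/224}$. □

**Theorem 4.2.** *Let Assumption 3.1 hold. Then (1.4) also holds for the class of mappings with $S^q=I$ that are normally $m'$-generalized hybrid for some $m'$, with arbitrary admissible coefficients. For this class one may take $t=0$ in Construction 3.2.*

*Proof.* The examples of Theorem 3.3 belong to this class. Conversely, let $S$ belong to it, and put $\psi(y)=\sum_{k=0}^{q-1}\|S^kx-y\|^2$. Summing (1.1) over one period gives $(\sum\alpha_k)\psi(Sy)+(\sum\beta_k)\psi(y)\le0$. Hence $\psi(Sy)\le\psi(y)$, and $S\in\mathcal U_m$. In the proof of Theorem 3.4, we have $y_q=y_0$ for every $t$. □

**Theorem 4.3.** *Let $\mathcal N$ be the class of nonexpansive mappings. For $0<\varepsilon\le1/2$,*
$$N+1\le K(\mathcal N,N,\varepsilon)\le c_1N\varepsilon^{-4}\log(N/\varepsilon),$$
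*where $c_1$ is absolute.*

*Proof.* If a mean has at most $N$ terms, there is $\theta\in\mathbb R^N$ with $\|\theta\|_\infty=\pi$ such that $\theta\cdot\mu$ is constant on its support. The plane rotations through the angles $\theta_j$ then give residual $2$ at a unit vector.

For the upper bound, put $\delta=\varepsilon/11$, $n=\lceil\delta^{-2}\rceil$ and $T=nN$. Let $b$ be uniform on $\{0,\dots,n-1\}^N$. Let $a$ be the empirical distribution of $K_0$ independent samples from $b$. Put $f=a-b$ and $\hat f(\theta)=\sum f_\mu e^{i\theta\cdot\mu}$.

By Hoeffding's inequality [11], the average of $K_0$ independent variables in $[-1,1]$ deviates from its expectation by more than $u$ with probability at most $2e^{-K_0u^2/2}$. Hence
$$\mathbb P\big(|\hat f(\theta)|>\delta/2\big)\le4e^{-K_0\delta^2/16}.$$
The function $\hat f$ is $2nN$-Lipschitz in the maximum norm. A union bound over a grid of at most $(27nN/\delta)^N$ points gives a choice of $a$ with $\sup|\hat f|\le\delta$ and $K_0=O(N\delta^{-2}\log(N/\delta))$.

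Let $p=0$, $\|x\|\le1$ and $w_\mu=S^\mu x$. For $s\in\mathbb N_0^N$ put
$$\phi(s)=\sum_\mu f_\mu w_{\mu+s},\qquad D(s)=\frac12\sum_{\mu,\nu}|f_\mu f_\nu|\,\|w_{\mu+s}-w_{\nu+s}\|^2\in[0,8].$$
Since $\sum f_\mu=0$, we have $\|\phi(s)\|^2=-\frac12\sum f_\mu f_\nu\|w_{\mu+s}-w_{\nu+s}\|^2$. Each of these distances is nonincreasing in every coordinate of $s$. So, for $s_l=lT\mathbf 1$ and $s\in s_l+\{0,\dots,T-1\}^N$,
$$\|\phi(s_l)\|^2\le\|\phi(s)\|^2+D(s_l)-D(s_{l+1}).$$
On this cube, $\phi$ involves at most $(T+n)^N$ of the vectors $w_\mu$. By Plancherel's theorem, the average of $\|\phi(s)\|^2$ over the cube is at most $\delta^2(1+1/N)^N\le e\delta^2$. Therefore
$$\frac1n\sum_{l=0}^{n-1}\|\phi(s_l)\|^2\le e\delta^2+\frac8n\le16\delta^2.$$

Put $z=\frac1n\sum_{l<n}M_aS^{s_l}x$ and $\bar z=\frac1n\sum_{l<n}M_bS^{s_l}x$. Then $\|z-\bar z\|\le4\delta$, and Lemma 2.2 gives $\|S_i\bar z-\bar z\|\le\sqrt{8/n}\le3\delta$. Thus $\|S_iz-z\|\le11\delta=\varepsilon$. The mean defining $z$ has length at most $nK_0$. □

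## 5. Numerical Example

This example shows how Construction 3.1 defeats a mean that works well for linear mappings. Let $N=2$, let $q\ge5$ be a prime with $q\equiv2\pmod3$, and consider
$$Mx=\frac1q\sum_{k=0}^{q-1}S_1^kS_2^{k^3}x.$$

Weil's bound [20] states that $|\sum_{k=0}^{q-1}e^{2\pi iP(k)/q}|\le(\deg P-1)\sqrt q$ for a polynomial $P$ over $\mathbb Z_q$ with $1\le\deg P<q$. Let $S_1,S_2$ be commuting orthogonal operators with $S_i^q=I$, and let $\|x\|=1$. Diagonalizing them over $\mathbb C$ shows that $Mx$ lies within $2/\sqrt q$ of a common fixed point.

Now take $A=\{1\}$ and $B=\{2\}$. Cubing permutes $\mathbb Z_q$, so $Yu_k=u_{k^3}$ defines an orthogonal operator on $V$. By (3.4), every term $S_1^kS_2^{k^3}x$ has second component $\xi/\sqrt2$. Since $F(S_1)$ consists of the points $(\zeta,0)$, the mean is exactly as far from $F(S_1)$ as $x$ is.

| $q$ | $\operatorname{dist}(Mx,F(S_1))$, orthogonal pairs | $\operatorname{dist}(Mx,F(S_1))$, Construction 3.1 |
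|---|---|---|
| $101$ | less than $0.2$ | $1/\sqrt2\approx0.707$ |
| $10007$ | less than $0.02$ | $1/\sqrt2\approx0.707$ |

## 6. Conclusion

For $m\ge2$, the Cesàro means used in [7, 8, 9] cannot be replaced by uniformly $\varepsilon$-accurate means whose length is polynomial in $N$ and $1/\varepsilon$. For nonexpansive mappings they can. For equal coefficients, fixed $m\ge2$ and small $\varepsilon$, the optimal length is $(1+N/\ell)^{\Theta(\ell)}$. The mean that attains it uses exponents that are exponentially large in $N$, unless $S_i^q=I$.

The obstruction comes from averaging a single orbit. In $\mathcal U_m$, the nested average $\overline{S_1}\cdots\overline{S_N}x$ is an exact common fixed point after $mN$ evaluations, because each $F(S_i)$ is convex and invariant under every $S_j$.

We have not proved a matching upper bound for general coefficients. For the class $\mathcal H$ of Theorem 4.1, the optimal length lies between $(1+N/\ell)^{\ell/28}$ and $\lceil4m\sigma/\varepsilon^2\rceil^N$.
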